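# A Short Proof of the Hamburger Inequalities and LIFO Formulations for the Pickup and Delivery Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *Traveling Salesman Problem with Pickup and Delivery and LIFO Loading* (TSPPDL), one vehicle carries loads between given pairs of locations and stores them in a single stack. Cordeau, Iori, Laporte and Salazar González gave three integer programming formulations of this problem and strengthened them with valid inequalities, notably the *hamburger inequalities*. This paper gives short and complete proofs of these results. The hamburger inequalities follow by looking at the request that is picked up first. The argument makes no use of the cyclic order in their definition, and therefore proves a more general family. For positive demands, the correctness of all three formulations follows by looking at the first delivery that breaks the stack discipline.

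Keywords: traveling salesman problem, pickup and delivery, LIFO, valid inequalities.

## 1 Introduction

The *Traveling Salesman Problem with Pickup and Delivery and LIFO Loading* (TSPPDL) asks for a cheapest route along which a vehicle collects $n$ loads and takes each to its own destination. The loads form a stack, and only the top one can be unloaded. This Last-In First-Out (LIFO) rule models vehicles that are loaded through one door and whose cargo cannot be rearranged on the way.

An early application is due to Ladany and Mehrez [10]. Carrabs et al. [4] designed a variable neighborhood search heuristic for the problem. Volchenkov [14] related stack orders to planar layouts of graphs, while Tu et al. [13] and Li et al. [11] represented feasible routes by ordered trees. Branch-and-cut algorithms exist for the TSPPDL itself (Cordeau et al. [6]) and for variants with a queue (Cordeau et al. [5]), several stacks (Côté et al. [7]) or several vehicles (Benavent et al. [3]).

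We revisit the two principal results of Cordeau et al. [6], which are Propositions 3 and 7 in their manuscript of August 2007. The first is that the LIFO rule can be expressed by linear constraints in the arc variables alone. The second is the validity of the two lifted hamburger inequalities, defined for any cyclically ordered set of $k\ge 3$ requests.

To prove the second result, Cordeau et al. divide the arcs of the inequality into $k$ groups of $k$ arcs, and show that a feasible route uses at most one arc per group. It then remains to rule out the $k^k$ ways of choosing one arc from every group. This check is left to the reader, and we are not aware of another published proof. We keep their groups and their bound for each group, which we reprove, but we remove the check altogether: *the group of the request picked up first contains no arc of the route*. Choosing a first node is the familiar way to justify the subtour elimination constraints of Dantzig et al. [8]. What we add is that it applies here, and that it makes the cyclic order unnecessary.

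The proof of the first result in [6] is already brief, and we retain its counting step. It takes for granted a characterization of the LIFO rule, and the formulation with node loads receives a separate argument. We replace these by one observation, which also covers the formulation with arc flows. No result from the literature is assumed. The enumeration of routes and the computational work in [6] are outside our scope.

Section 2 defines the problem and gives the two structural facts we need. Section 3 treats the formulations. Section 4, which treats the valid inequalities, can be read without Section 3. Conclusions follow in Section 5.

## 2 Problem Description

Let $P=\{1,\ldots,n\}$ and $D=\{n+1,\ldots,2n\}$. Load $i\in P$ is picked up at node $i$ and delivered at node $n+i$. With the depots $0$ and $2n+1$, these nodes form the set $N$. The arc set $A$ consists of all pairs $(u,v)$ of distinct nodes with $u\ne 2n+1$ and $v\ne 0$. Demands satisfy $q_i=-q_{n+i}>0$ for $i\in P$ and $q_0=q_{2n+1}=0$. If none are prescribed, take $q_i=1$ for $i\in P$. We write $q(S)=\sum_{v\in S}q_v$.

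A *route* is a Hamiltonian path from $0$ to $2n+1$ with $i\prec n+i$ for all $i\in P$, where $u\prec v$ means that $u$ is visited before $v$. The stack is initially empty, and each pickup puts its load on top. A delivery is *legal* if its load is on top when the vehicle arrives. A route is *feasible* if all its deliveries are legal. The vehicle is uncapacitated except in Proposition 3.

We identify a route with its arc incidence vector $x$, and set $x_{uv}=0$ if $(u,v)\notin A$. For $S\subseteq N$, let $x(S)=\sum_{u,v\in S}x_{uv}$, $x(u,S)=\sum_{v\in S}x_{uv}$ and $x(S,v)=\sum_{u\in S}x_{uv}$. An inequality is *valid* if every feasible route satisfies it.

### 2.1 The structure of feasible routes

Call a set $S\subseteq P\cup D$ *closed* if it contains both or neither of the two nodes of each request. A closed set has $q(S)=0$. For a given route, let $I_i$ be the set of nodes visited strictly between $i$ and $n+i$.

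**Proposition 1.** In a feasible route, every set $I_i$ is closed. In an infeasible route, some set $I_i$ has $q(I_i)>0$ and is therefore not closed.

**Proof.** Suppose that all deliveries before $n+i$ are legal. No load beneath $i$ can leave while $i$ is on board, so every delivery in $I_i$ has its pickup in $I_i$. The other pickups in $I_i$ are exactly the loads lying above $i$ on arrival at $n+i$. If the delivery at $n+i$ is legal, there are none, and $I_i$ is closed. Otherwise there is at least one, and $q(I_i)>0$. Apply this to every delivery of a feasible route, and to the first illegal delivery of an infeasible route. □

### 2.2 Reversal

We also use the standard fact that a stack can be run backward. Let $v\mapsto v'$ exchange $i$ with $n+i$ for each $i\in P$, and $0$ with $2n+1$. Reverse a feasible route and rename each node $v$ as $v'$. The stack then passes through the same states in the opposite order, so the new route is feasible. It uses $(v',u')$ exactly when the old one uses $(u,v)$. Hence replacing every $x_{uv}$ by $x_{v'u'}$ in a valid inequality gives another valid inequality, which we call its *mirror image*.

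## 3 Mathematical Formulations

Let $\mathcal S$ be the family of node sets that contain $0$, omit $2n+1$, and contain $n+i$ but not $i$ for some $i\in P$. The three formulations of [6] minimize the routing cost and share the following constraints, which go back to Balas et al. [2] and Ruland and Rodin [12]:

$$x(u,N)=1\qquad \forall u\in N\setminus\{2n+1\} \tag{1}$$

$$x(N,v)=1\qquad \forall v\in N\setminus\{0\} \tag{2}$$

$$x(S)\le |S|-1\qquad \forall S\subseteq P\cup D,\ |S|\ge 2 \tag{3}$$

$$x(S)\le |S|-2\qquad \forall S\in\mathcal S \tag{4}$$

$$x_{uv}\in\{0,1\}\qquad \forall (u,v)\in A. \tag{5}$$

Their solutions are exactly the routes. Indeed, (1)–(3) and (5) describe the Hamiltonian paths from $0$ to $2n+1$. On such a path, a nonempty set $S$ has $x(S)\le |S|-1$, with equality if and only if its nodes are consecutive. Thus (4) says that no initial segment belongs to $\mathcal S$, that is, $i\prec n+i$ for all $i$.

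The formulation in the arc variables alone adds the constraints

$$x(i,S)+x(S)+x(S,n+i)\le |S| \tag{6}$$

for every $i\in P$ and every set $S\subseteq (P\cup D)\setminus\{i,n+i\}$ that is not closed.

**Proposition 2.** A route satisfies all constraints (6) if and only if it is feasible.

**Proof.** The three terms are at most $1$, $|S|-1$ and $1$. The constraint therefore fails exactly when all three bounds are attained, which means $S=I_i$. So (6) holds throughout if and only if every $I_i$ is closed, and Proposition 1 applies. □

The other two formulations allow a vehicle capacity $Q$. One uses a continuous variable $Q_v$ for each node:

$$Q_v\ge (Q_u+q_v)x_{uv}\qquad \forall (u,v)\in A \tag{7}$$

$$Q_{n+i}=Q_i-q_i\qquad \forall i\in P \tag{8}$$

$$\max\{0,q_v\}\le Q_v\le \min\{Q,Q+q_v\}\qquad \forall v\in N. \tag{9}$$

The other uses a continuous variable $f_{uv}$ for each arc:

$$\sum_{w}f_{vw}-\sum_{u}f_{uv}=q_v\qquad \forall v\in P\cup D \tag{10}$$

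$$\sum_{u}f_{ui}=\sum_{w}f_{n+i,w}\qquad \forall i\in P \tag{11}$$

$$\max\{0,q_u,-q_v\}\,x_{uv}\le f_{uv}\le \min\{Q,Q+q_u,Q-q_v\}\,x_{uv}\qquad \forall (u,v)\in A. \tag{12}$$

**Proposition 3.** For a given route, system (7)–(8) has a solution if and only if the route is feasible. Each of the systems (7)–(9) and (10)–(12) has a solution if and only if the route is feasible and its load never exceeds $Q$.

**Proof.** Let $L_v\ge 0$ be the total load on board after serving $v$. If the route is feasible, then $q(I_i)=0$, so $L_{n+i}=L_i-q_i$ for all $i$. Hence $Q_v=L_v$ satisfies (7)–(8), and $f_{uv}=L_ux_{uv}$ satisfies (10)–(11). For these values, (9) and (12) only say that the loads before and after each visit lie in $[0,Q]$.

Conversely, summing (7) along the route from $i$ to $n+i$ gives $Q_{n+i}\ge Q_i+q(I_i)-q_i$. By (8), $q(I_i)\le 0$ for all $i$, so the route is feasible by Proposition 1. If (9) also holds, summing (7) from the depot gives $L_v\le Q_v-Q_0\le Q$.

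Finally, (10) and (12) force $f_{uv}=(c+L_u)x_{uv}$ for a constant $c\ge 0$. Then (11) reads $q(I_i)=0$, so the route is feasible, and (12) gives $L_u\le Q$. □

## 4 Valid Inequalities

In a feasible route, we say that load $i$ *rests on* load $j$ if $j$ is on top of the stack just before $i$ is picked up. This is the parent relation in the trees of [11, 13], and it implies $j\prec i$. The loads beneath $i$ do not move while $i$ is on board, so the stack just after $n+i$ is the same as the stack just before $i$. Consequently,

$$x_{n+i,n+j}=1\quad\Longrightarrow\quad i \text{ rests on } j. \tag{13}$$

### 4.1 Incompatible predecessor and successor inequalities

The following inequalities are from [6]. Hu et al. [9] give related ones for two-sided loading.

**Proposition 4.** For distinct $i,j\in P$, the following inequalities are valid:

$$x_{n+i,n+j}+x_{n+j,i}+x_{0i}+\sum_{l\in P\setminus\{i,j\}}x_{li}\le 1, \tag{14}$$

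$$x_{ji}+x_{n+i,j}+x_{n+i,2n+1}+\sum_{l\in P\setminus\{i,j\}}x_{n+i,n+l}\le 1. \tag{15}$$

**Proof.** All arcs in (14) except the first enter $i$, so at most one of them is used. If the first is used, then by (13) load $j$ is on top on arrival at $i$. The vehicle then comes neither from $n+j$, nor from the depot, nor from a pickup other than $j$. Inequality (15) is the mirror image of (14). □

### 4.2 Hamburger inequalities

We first state the result without a cyclic order. Each request in a set $R$ chooses another request of $R$ as its partner, and the choices are arbitrary.

**Proposition 5.** Let $R\subseteq P$ with $|R|\ge 2$, and let $\varphi:R\to R$ be any map with no fixed point. The following inequalities are valid:

$$\sum_{i\in R}\Big(x_{n+i,n+\varphi(i)}+x_{n+\varphi(i),i}+\sum_{l\in R\setminus\{i,\varphi(i)\}}x_{li}\Big)\le |R|-1, \tag{16}$$

$$\sum_{i\in R}\Big(x_{\varphi(i),i}+x_{n+i,\varphi(i)}+\sum_{l\in R\setminus\{i,\varphi(i)\}}x_{n+i,n+l}\Big)\le |R|-1. \tag{17}$$

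**Proof.** By (14), each of the $|R|$ parentheses in (16) is at most $1$. Each arc in the parenthesis of $i$, if used, shows that another request of $R$ is picked up before $i$: this is clear for the arcs entering $i$, and follows from (13) for the first arc. The parenthesis of the request of $R$ picked up first is therefore $0$. Inequality (17) is the mirror image of (16). □

If the first two terms of each parenthesis in (16) are replaced by $x_{\varphi(i),i}$, the result is the subtour elimination constraint $x(R)\le |R|-1$. The two inequalities hold for the same reason.

The hamburger inequalities are the case in which $\varphi$ is a single cycle.

**Proposition 6.** Let $i_1,\ldots,i_k\in P$ be distinct, with $k\ge 3$ and indices taken modulo $k$. The following inequalities are valid:

$$\sum_{h=1}^{k}\Big(x_{i_h,i_{h+1}}+x_{n+i_{h+1},i_h}+x_{n+i_h,n+i_{h+1}}+\sum_{l=h+2}^{h+k-2}x_{i_l,i_h}\Big)\le k-1, \tag{18}$$

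$$\sum_{h=1}^{k}\Big(x_{i_h,i_{h+1}}+x_{n+i_{h+1},i_h}+x_{n+i_h,n+i_{h+1}}+\sum_{l=h+2}^{h+k-2}x_{n+i_h,n+i_l}\Big)\le k-1. \tag{19}$$

**Proof.** Take $R=\{i_1,\ldots,i_k\}$. With $\varphi(i_h)=i_{h+1}$, inequality (16) becomes (18) on moving the term $x_{i_{h-1},i_h}$ from parenthesis $h$ to parenthesis $h-1$. With $\varphi(i_h)=i_{h-1}$, inequality (17) becomes (19) on moving $x_{i_{h-1},i_h}+x_{n+i_h,i_{h-1}}$ in the same way. □

Dropping the inner sums gives the unlifted inequality of [6]. The two-request inequality of [6],

$$(x_{n+i,n+j}+x_{n+j,i})+(x_{ij}+x_{n+i,j})\le 1\qquad \forall i,j\in P,\ i\ne j,$$

has the same proof as (16). Its first parenthesis is at most $1$ by (14) and vanishes if $i\prec j$. Its second is at most $1$ by (2) and vanishes if $j\prec i$.

### 4.3 Incompatible paths inequalities

For completeness, we derive the remaining family introduced in [6], in its tournament form (see Ascheuer et al. [1]). The argument is essentially that of [6].

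**Proposition 7.** Let $i,j\in P$ be distinct. Let $(u_1,\ldots,u_p)$ be a simple path from $i$ to $j$ that avoids $n+i$, and let $(v_1,\ldots,v_s)$ be a simple path from $n+i$ to $n+j$. The following inequality is valid:

$$\sum_{1\le h<r\le p}x_{u_h,u_r}+\sum_{1\le h<r\le s}x_{v_h,v_r}\le p+s-3.$$

**Proof.** The sums are at most $p-1$ and $s-1$. Each reaches its bound only if the route visits the nodes of the corresponding path consecutively and in order. If both do, then $j\in I_i$ and $n+j\notin I_i$, contrary to Proposition 1. □

## 5 Conclusions

We have reproved the correctness of the three TSPPDL formulations of Cordeau et al. [6] and the validity of the inequalities they introduced. The first illegal delivery accounts for the formulations, and the first pickup of a set of requests accounts for the hamburger inequalities. The latter argument allows the cyclic order to be replaced by any map without fixed points. We have not determined whether the additional inequalities define facets or improve the bounds obtained in a branch-and-cut algorithm.
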